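\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{\widetilde{\nabla}f}
\newcommand{\tf}{\widetilde{f}}

\begin{document}

\title{Lower Bounds for Problems with Polyak-{\L}ojasiewicz Condition: the Price of Early Stopping with Unknown Smoothness and Inexactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Early Stopping}
\institute{}
\maketitle

\begin{abstract}
For smooth problems with the Polyak-{\L}ojasiewicz (PL) condition, Kuruzov, Stonyakin and Alkousa proposed a gradient method that adapts both to the Lipschitz constant $L$ of the gradient and to the gradient noise level $\Delta$. Their estimates lose a factor $(L/L_{\min})^2$ in accuracy and a factor $\Delta/\Delta_{\min}$ in the number of iterations. We determine how far such factors can be reduced by methods that know the PL constant $\mu$ and a lower estimate $\Delta_{\min}$, and that must stop by themselves. Suppose that function values have an unknown error of at most $\Delta^2/(16L)$. Then dimension-free guarantees with the factors $(L/\mu)^a$ in accuracy and $(\Delta/\Delta_{\min})^b$ in stopping time exist if and only if $ab\geqslant2$. The lower bound holds for all randomized methods, and a deterministic method without function values attains it. The proof constructs a high-dimensional PL function that is within the noise level of $\mu\|x\|^2$ everywhere, yet needs nearly $L/\mu$ exact oracle calls. If instead the method is given a bound $\delta\leqslant\Delta^2/(16L)$ on the value error, the first factor disappears and the second becomes logarithmic.
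\end{abstract}

\section{Introduction}

Large-scale optimization relies on first-order methods, and many of its objectives are not convex. The Polyak-{\L}ojasiewicz condition (PL-condition) still gives gradient descent a linear rate \cite{polyak,karimi}. For an $L$-smooth function with PL constant $\mu$, relative accuracy $\varepsilon$ takes $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa=L/\mu$. Yue, Fang and Lin \cite{yue} showed that deterministic first-order methods cannot do better. Lower bounds for other PL exponents and for stochastic oracles are given in \cite{masiha}.

In applications the gradient is often known only approximately (see, e.g., \cite{devolder}). With an additive error of size $\Delta$, the attainable accuracy is of order $\Delta^2/\mu$, and further iterations may carry the method far from its starting point. For this reason Polyak, Kuruzov and Stonyakin \cite{stopping} stop as soon as the inexact gradient has norm $O(\Delta)$. Their adaptive method does not need $L$, and it tolerates an error $\delta\leqslant\Delta^2/(16L)$ in function values. It takes $\Delta$ and $\delta$ as inputs.

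Kuruzov, Stonyakin and Alkousa \cite{source} then treated the case where $L$ and $\Delta$ are both unknown. When a descent test fails, their method cannot tell which of its two estimates is too small, so it increases both. Put $r=\Delta/\Delta_{\min}$, where $\Delta_{\min}$ is a given lower estimate of $\Delta$. With $\mu$ as the lower estimate of $L$, their bounds lose a factor $\kappa^2$ in accuracy and a factor $r$ in the number of iterations. Their theorem uses exact function values. The case of an unknown $\delta$ is raised in a remark.

Here we ask which factors $\kappa^a$ in accuracy and $r^b$ in running time are possible for a method that knows $\mu$ and $\Delta_{\min}$ and decides itself when to stop. The guarantees must not depend on the dimension. We prove three results.
\begin{enumerate}
\item If the value error is unknown and at most $\Delta^2/(16L)$, then every randomized method has $ab\geqslant2$ (Theorem~\ref{th:lower} and Corollary~\ref{cor:lower}).
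\item Every pair with $ab\geqslant2$ is attained by a deterministic method that uses no function values (Theorem~\ref{th:upper}). So the pair $(2,1)$ from \cite{source} lies on the optimal curve for this setting.
\item If a bound $\delta\leqslant\Delta^2/(16L)$ on the value error is given, then accuracy $O(\Delta^2/\mu)$ costs only $O(\kappa\log r)$ extra gradients and $O(\log^2 2\kappa)$ function values (Theorem~\ref{th:delta}). If the values are known to be exact, as in the theorem of \cite{source}, all positive $a$ and $b$ are possible (Remark~\ref{rem:exact}).
\end{enumerate}

The lower bound comes from one oracle that serves two problems. It is a noisy oracle for the quadratic $\mu\|x\|^2$, on which the method must stop quickly. It is also the exact oracle of an ill-conditioned PL function, on which a quick answer is inaccurate.

Lower bounds on the cost of unknown parameters were proved by Carmon and Hinder \cite{poa} for stochastic convex problems and by Jiang et al.\ \cite{trust} for classes of trust-region methods. We are not aware of one that relates accuracy to stopping time under gradient noise. We use zero-chains and random rotations as in \cite{woodworth,carmon}. In the chains of \cite{carmon,yue}, all $T$ coordinates can contribute to the gradient at once. The resulting factor $\sqrt T$ would change our exponents, so we arrange the chain along a binary tree, where the loss is logarithmic. Control of the gradient norm also matters for Goldstein stationarity, for which Kornowski \cite{kornowski} nests inner chains in an outer one. Our function must in addition be smooth, satisfy the PL-condition globally and stay uniformly close to a fixed quadratic.

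Five sections follow. Sect.~\ref{sec:def} fixes the model, and Sect.~\ref{sec:known} recalls the estimates of \cite{source}. Sect.~\ref{sec:lower} proves the lower bound, and Sect.~\ref{sec:upper} gives the matching method. Sect.~\ref{sec:delta} treats a known value error.

\section{Problem Statement and Basic Definitions}\label{sec:def}

All norms are Euclidean. We write $s_+=\max\{s,0\}$ and $\log_2^+s=\log_2\max\{s,1\}$.

\begin{definition}
A differentiable function $f:\R^n\to\R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It satisfies the PL-condition with constant $\mu>0$ if it attains its minimum $f^*$ and
\[
f(x)-f^*\leqslant\frac1{2\mu}\|\nabla f(x)\|^2\quad\forall x\in\R^n.
\]
\end{definition}

\begin{definition}\label{def:problem}
Let $L\geqslant\mu>0$ and $\Delta\geqslant\Delta_{\min}>0$. An $(L,\Delta)$-problem consists of an $L$-smooth function $f$ with PL constant $\mu$ and an oracle $x\mapsto(\tf(x),\tg(x))$ such that
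\begin{equation}\label{oracle}
\|\tg(x)-\nabla f(x)\|\leqslant\Delta,\qquad|\tf(x)-f(x)|\leqslant\frac{\Delta^2}{16L}\quad\forall x\in\R^n.
\end{equation}
We put $\kappa=L/\mu$ and $r=\Delta/\Delta_{\min}$.
\end{definition}

The bound on the value error is the assumption of \cite[Theorem 2.7]{stopping}. An exact oracle gives an $(L,\Delta_{\min})$-problem. The PL-condition and \eqref{oracle} imply
\begin{equation}\label{gap}
f(x)-f^*\leqslant\frac1{2\mu}\bigl(\|\tg(x)\|+\Delta\bigr)^2.
\end{equation}

A \emph{method} receives $x_0\in\R^n$, $\mu$ and $\Delta_{\min}$, but not $L$ or $\Delta$. It calls the oracle at arbitrary points until it decides to stop and return a point $\widehat x$. Its choices are measurable functions of the earlier answers and of a random seed.

\begin{definition}\label{def:exp}
A method has exponents $(a,b)$, where $a,b\geqslant0$, if there is a constant $C_1$ with the following property. For all $n$, all inputs and every $(L,\Delta)$-problem, with probability at least $2/3$ the method stops after at most
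\[
C_1\,\kappa\,r^{b}\log\Bigl(2+\frac{\|\nabla f(x_0)\|}{\Delta}\Bigr)
\]
calls and returns a point with $f(\widehat x)-f^*\leqslant C_1\kappa^{a}\Delta^2/\mu$.
\end{definition}

\section{Known Estimates for Gradient Descent with Unknown $L$ and $\Delta$}\label{sec:known}

Algorithm 2 of \cite{source} uses exact values, inexact gradients and parameters $L_{\min}\geqslant\mu/4$ and $\Delta_{\min}$. Let
\[
\Delta_{\max}=2\Delta\max\{L/L_{\min},1\},\qquad L_{\max}=L\max\{\Delta/\Delta_{\min},1\}.
\]
Theorem 2 of \cite{source} states that $f(\widehat x)-f^*\leqslant5\Delta_{\max}^2/\mu$ if the algorithm is run until its stopping test holds or until it has made
\[
N_*=\left\lceil\frac{8L_{\max}}\mu\log\frac{\mu(f(x_0)-f^*)}{4\Delta_{\max}^2}\right\rceil
\]
steps. For $L_{\min}=\mu$ the accuracy is $20\kappa^2\Delta^2/\mu$, and $N_*$ is $8\kappa r$ times a logarithm. These are the powers $a=2$ and $b=1$.

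The number $N_*$ depends on the unknown constants, so the algorithm cannot compute it. Definition~\ref{def:exp} requires the method to terminate without such help. Our proofs do not use the theorem above.

\section{Lower Bound for Methods with a Stopping Rule}\label{sec:lower}

In this section we construct a function that is hard to minimize and is close to $q(x)=\mu\|x\|^2$ in both value and gradient.

\subsection{A chain with a small gradient}

Let $m\geqslant3$ be an integer, and put
\[
T=2^m,\qquad K=m+12,\qquad M=2K\sqrt m,\qquad\lambda=\frac1{50KT}.
\]
For $1\leqslant i<T$, let $\sigma_i$ be the largest power of two dividing $i$. As in a binary indexed tree \cite{fenwick}, define $P(0)=\emptyset$ and $P(j)=\{j\}\cup P(j-\sigma_j)$. Thus $P(j)$ consists of the nonzero numbers obtained from $j$ by setting its last few binary digits to zero. For $0\leqslant j<T$,
\begin{equation}\label{prefix}
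i\in P(j)\iff i\leqslant j<i+\sigma_i,\qquad|P(j)|\leqslant m,\qquad\sum_{i\in P(j)}\sigma_i=j.
\end{equation}

Put $h_0=0$ and $h_j=h_{j-1}+\sigma_j+5+K/2$. If $\sigma_i=2^\nu$, then the sum of $\sigma_l$ over $i-\sigma_i<l\leqslant i$ equals $2^\nu(1+\nu/2)$. Hence
\begin{equation}\label{heights}
h_i-h_{i-\sigma_i}=\sigma_i\Bigl(6+\frac\nu2+\frac K2\Bigr)\leqslant K\sigma_i,\qquad h_{T-1}\leqslant KT.
\end{equation}

Let $\chi_i$ be the continuous function that equals $1$ on $[-2,\sigma_i+1]$, vanishes outside $(-3,\sigma_i+2)$ and is affine on the two remaining intervals. Put
\[
e_i(s)=\int_{-\infty}^s\chi_i,\qquad d_i(s)=\int_s^{\infty}\chi_i.
\]
Both functions take values in $[0,\sigma_i+4]$, and
\begin{align}
s\leqslant1&\ \Longrightarrow\ d_i(s)\geqslant\sigma_i+\tfrac12,\quad e_i(s)\leqslant\tfrac72,\label{low}\\
s\geqslant-2,\ \chi_i(s)<1&\ \Longrightarrow\ d_i(s)=\tfrac12\chi_i(s)^2<\tfrac12.\label{high}
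\end{align}
For $y\in\R^{T-1}$ and $0\leqslant j<T$, define
\[
R_j(y)=h_j-K\sum_{i\in P(j)}d_i(y_i)+e_{j+1}(y_{j+1}),
\]
where the last term is omitted for $j=T-1$. The function $R_j$ describes the stage at which coordinate $j+1$ is being raised. It checks at most $m$ of the earlier coordinates, which keeps its gradient small.

We call $j$ \emph{active} at $y$ if $R_j(y)=\max_lR_l(y)$. By the choice of $h_j$,
\begin{equation}\label{Rupper}
R_j(y)\leqslant h_{j+1}-1-\frac K2-K\sum_{i\in P(j)}d_i(y_i)\qquad(j<T-1).
\end{equation}
Since $R_0\geqslant0$ and $R_{T-1}\leqslant h_{T-1}$, we have $0\leqslant\max_jR_j\leqslant KT$. Each $R_j$ is $K$-smooth, and its gradient has nonnegative coordinates and norm at most $K\sqrt m+1$.

Next we penalize negative coordinates. Let $\psi(s)=s^2/2$ for $0\leqslant s\leqslant1$ and $\psi(s)=s-1/2$ for $s\geqslant1$. Let $\rho(y)$ be the distance from $y$ to $[-1,\infty)^{T-1}$, and let $B=\psi\circ\rho$. This is the Moreau envelope of the convex function $\rho$, so it is convex and $1$-smooth. Also $B(0)=0$, the vector $-\nabla B$ has nonnegative coordinates, and $\|\nabla B\|=\min\{\rho,1\}$. Put
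\[
w(y)=\max_jR_j(y)-B(y),\qquad V(z)=\min_y\bigl\{w(y)+M\|y-z\|^2\bigr\}.
\]
Smoothing of a hard function by infimal convolution was used for convex problems in \cite{guzman}.

The function $w$ is $M$-Lipschitz, and $w+\frac M2\|\cdot\|^2$ is convex because $K+1\leqslant M$. For such a function the minimizer $y=y(z)$ is unique, $V$ is continuously differentiable, and $\nabla V(z)=2M(z-y)$ is a subgradient of $w$ at $y$ (see, e.g., \cite[Sect.~2]{davis}). Therefore
\begin{equation}\label{gradV}
p:=\nabla V(z)=2M(z-y)=\sum_j\pi_j\nabla R_j(y)-\nabla B(y),
\end{equation}
where $\pi$ is a probability distribution on the indices active at $y$. In particular, $\|p\|\leqslant M$ and $\|z-y\|\leqslant1/2$. For a second triple $(z',y',p')$, convexity gives $\langle p-p',y-y'\rangle\geqslant-M\|y-y'\|^2$, and so
\[
\|z-z'\|^2=\|y-y'\|^2+\frac{\langle p-p',y-y'\rangle}M+\frac{\|p-p'\|^2}{4M^2}\geqslant\frac{\|p-p'\|^2}{4M^2}.
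\]
Thus $V$ is $2M$-smooth.

\subsection{Two properties of the chain}

The first property says that $V$ reveals its coordinates one at a time. Let $\Pi_k$ set all coordinates after the $k$-th to zero. For $1\leqslant k<T$,
\begin{equation}\label{chain}
|z_i|\leqslant\tfrac12\ \text{ for all }i\geqslant k\quad\Longrightarrow\quad V(z)=V(\Pi_kz)\ \text{ and }\ V(z)\leqslant h_k.
\end{equation}

To prove this, let $|y_i|\leqslant1$ for all $i\geqslant k$, and let $l\geqslant k$. Let $j$ be the largest element of $P(l)\cup\{0\}$ below $k$. Then $P(j)=\{i\in P(l):i<k\}$, and \eqref{heights} and \eqref{low} give
\[
R_l(y)-R_j(y)\leqslant\sum_{i\in P(l),\,i\geqslant k}\bigl(h_i-h_{i-\sigma_i}-Kd_i(y_i)\bigr)+\frac72\leqslant-\frac K2+\frac72<0.
\]
So all active indices are below $k$. Hence, on the set of such $y$, the function $w$ depends only on $y_1,\dots,y_k$, and $w\leqslant h_k$ by \eqref{Rupper}. Since $V(z)=\min_{\|u\|\leqslant1/2}\{w(z+u)+M\|u\|^2\}$, we get \eqref{chain}.

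The second property says that the gradient is small only at the end of the chain. In the notation of \eqref{gradV},
\begin{equation}\label{slope}
\|p\|<\tfrac12\quad\Longrightarrow\quad\min_iy_i>-2,\ \text{ and only }T-1\text{ is active at }y.
\end{equation}

Suppose that $\|p\|<1/2$. The vectors $\pi_j\nabla R_j(y)$ and $-\nabla B(y)$ have nonnegative coordinates and sum to $p$, so each has norm at most $\|p\|$. Hence $\rho(y)<1$, and $y_i>-2$ for all $i$. We claim that for $1\leqslant u<T$,
\begin{equation}\label{branch}
\text{some }j\text{ with }u-\sigma_u\leqslant j<u\text{ is active}\quad\Longrightarrow\quad\chi_u(y_u)=1.
\end{equation}
Indeed, let $v=u-\sigma_u$. Either $v=0$ or $\sigma_v\geqslant2\sigma_u$, so $P(v)\subseteq P(j)$ by \eqref{prefix}. If $\chi_u(y_u)<1$, then \eqref{high}, \eqref{Rupper} and $h_u\geqslant h_{j+1}$ give
\[
R_u(y)\geqslant h_u-\frac K2-K\sum_{i\in P(v)}d_i(y_i)>R_j(y),
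\]
which is impossible for an active $j$.

Now start from $\{0,\dots,T-1\}$ and halve this set $m$ times, each time keeping a half of largest $\pi$-mass. At each step the two halves are $[u-\sigma_u,u)$ and $[u,u+\sigma_u)$ for some $u$, and these $m$ numbers $u$ are distinct. If the discarded mass is positive, both halves contain active indices. Then \eqref{branch} and \eqref{prefix} show that
\[
p_u\geqslant K\,\pi\bigl([u,u+\sigma_u)\bigr)\geqslant K\cdot(\text{discarded mass}).
\]
So the total discarded mass is at most $\sqrt m\,\|p\|/K<1/2$. The surviving index $j$ has $\pi_j>1/2$. It is therefore active, and $\|\nabla R_j(y)\|<1$.

If $j<T-1$, then \eqref{branch} with $u=j+1$ gives $\|\nabla R_j(y)\|\geqslant1$. Hence $j=T-1$, and $\chi_i(y_i)<1$ for all $i\in P(T-1)$. By \eqref{high},
\[
R_{T-1}(y)=h_{T-1}-\frac{\|\nabla R_{T-1}(y)\|^2}{2K}>h_{T-1}-1.
\]
By \eqref{Rupper} no other index is active, which proves \eqref{slope}.

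\subsection{The PL-condition}

Let $F(z)=\frac\lambda2\|z\|^2-V(z)$. Since $V$ is Lipschitz, $F$ has a minimizer $z_*$. Since $V\leqslant w\leqslant KT$, its minimum satisfies $F^*\geqslant-KT$. We show that
\begin{equation}\label{PLF}
Q(z):=\frac{\|\nabla F(z)\|^2}{2\lambda}-\bigl(F(z)-F^*\bigr)\geqslant0\quad\forall z.
\end{equation}

First let $\|p\|\geqslant1/2$. Expanding $\nabla F(z)=\lambda z-p$ and using $z=y+p/(2M)$, we get
\[
Q(z)=\Bigl(\frac1{2\lambda}-\frac1{2M}\Bigr)\|p\|^2-\langle y,p\rangle+V(z)+F^*.
\]
We have $s\chi_i(s)\leqslant\sigma_i+2\leqslant3\sigma_i$ for all $s$. By \eqref{prefix} this gives $\langle y,\nabla R_j(y)\rangle\leqslant3KT+3T\leqslant4KT$. Convexity of $B$ gives $\langle y,\nabla B(y)\rangle\geqslant B(y)$. Hence $\langle y,p\rangle\leqslant4KT-B(y)$. Also $V(z)\geqslant w(y)\geqslant-B(y)$. Therefore
\[
Q(z)\geqslant\frac{25KT-1}4-5KT>0.
\]
As $Q(z_*)=0$, this also shows that $\|\nabla V(z_*)\|<1/2$.

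Now let $\|p\|<1/2$. Consider
\begin{gather*}
\bar w(y)=h_{T-1}-K\sum_{i\in P(T-1)}\psi\bigl((\sigma_i+2-y_i)_+\bigr)-B(y),\\
\bar V(z)=\min_u\bigl\{\bar w(z+u)+M\|u\|^2\bigr\}.
\end{gather*}
The function $\bar w$ is concave and $(K+1)$-smooth. So $\bar V$ is concave, being a minimum of concave functions, and $\bar F=\frac\lambda2\|\cdot\|^2-\bar V$ is $\lambda$-strongly convex.

For $s\geqslant-2$ we have $d_i(s)=\psi((\sigma_i+2-s)_+)$. Thus \eqref{slope} gives $\bar w(y)=w(y)$ and $\nabla\bar w(y)=p=2M(z-y)$. Then $u=y-z$ solves the strongly convex problem defining $\bar V(z)$. Hence $\bar F(z)=F(z)$ and $\nabla\bar F(z)=\nabla F(z)$. The same holds at $z_*$, so
\[
F(z)-F^*=\bar F(z)-\bar F(z_*)\leqslant\bar F(z)-\min\bar F\leqslant\frac{\|\nabla F(z)\|^2}{2\lambda}.
\]
This proves \eqref{PLF}.

We also need the error in the first half of the chain:
\begin{equation}\label{half}
|z_i|\leqslant\tfrac12\ \text{ for all }i\geqslant T/2\quad\Longrightarrow\quad F(z)-F^*\geqslant\frac{KT}8.
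\end{equation}
For such $z$, \eqref{chain} gives $F(z)\geqslant-h_{T/2}$. Define $z^\circ_i=\sigma_i+3$ for $i\in P(T-1)$ and $z^\circ_i=0$ otherwise. Then $\|z^\circ\|\leqslant4T$, and $w\geqslant h_{T-1}$ within distance $1/2$ of $z^\circ$. So $F^*\leqslant8\lambda T^2-h_{T-1}\leqslant T-h_{T-1}$. Finally,
\[
h_{T-1}-h_{T/2}\geqslant\Bigl(\frac T2-1\Bigr)\Bigl(\frac K2+6\Bigr)\geqslant\frac{KT}8+T,
\]
and \eqref{half} follows.

\subsection{Hiding the chain near a quadratic}

Let $U$ be an $n\times(T-1)$ matrix with orthonormal columns $u_1,\dots,u_{T-1}$. Put $D=17M/\lambda$ and $\eta(s)=\int_s^\infty(1-|t-2|)_+\,dt$. Then $\eta=1$ on $(-\infty,1]$, $\eta=0$ on $[3,\infty)$, and both $\eta$ and $\eta'$ are $1$-Lipschitz. Define
\[
W_U(x)=\eta\bigl(\|x\|/D\bigr)\bigl(V(U^\top x)-V(0)\bigr),\qquad f_U(x)=\frac\lambda2\|x\|^2-W_U(x).
\]
Since $|V(U^\top x)-V(0)|\leqslant M\|x\|$ and $W_U(x)=0$ for $\|x\|\geqslant3D$, we have
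\begin{equation}\label{close}
|W_U|\leqslant3DM=\frac{51M^2}\lambda,\qquad\|\nabla W_U\|\leqslant4M.
\end{equation}
The cutoff $\eta(\|x\|/D)$ is $D^{-1}$-Lipschitz and $D^{-2}$-smooth. By the product rule, $W_U$ is $(2M+5M/D)$-smooth, and so $f_U$ is $3M$-smooth.

Next we check that $f_U$ has PL constant $\lambda/2$. For $\|x\|\leqslant D$, it has the same value and gradient as
\[
F_U(x)=F(U^\top x)+V(0)+\frac\lambda2\|x-UU^\top x\|^2.
\]
By \eqref{PLF}, $F_U$ has PL constant $\lambda$. Its minimizers have norm at most $M/\lambda<D$, and its minimum lies in $[-M^2/(2\lambda),0]$. For $\|x\|\geqslant D$,
\begin{equation}\label{far}
f_U(x)\geqslant\frac\lambda2\|x\|^2-M\|x\|\geqslant\frac{M^2}\lambda\geqslant KT.
\end{equation}
So $f_U^*=\min F_U\leqslant0$, and the PL-condition holds for $\|x\|\leqslant D$. For $\|x\|\geqslant D$ we have $\|\nabla f_U(x)\|\geqslant\lambda\|x\|-4M\geqslant\frac{13}{18}(\lambda\|x\|+M)$, and therefore
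\[
f_U(x)-f_U^*\leqslant\frac{(\lambda\|x\|+M)^2}{2\lambda}\leqslant\frac{\|\nabla f_U(x)\|^2}\lambda.
\]

Now take $\mu=\lambda/2$, $L=3M$ and $\Delta=30M$. Then $f_U=q-W_U$, and \eqref{close} gives $\|\nabla f_U-\nabla q\|\leqslant\Delta$ and $|f_U-q|\leqslant\Delta^2/(32\mu)$. Moreover,
\begin{equation}\label{params}
\frac L\mu=600K^2\sqrt m\,T,\qquad\frac{KT}8=\frac1{2880000\,K^2m}\cdot\frac{\Delta^2}\mu.
\end{equation}
Replacing a function $f(x)$ by $\alpha f(x/\beta)$ multiplies $L$ and $\mu$ by $\alpha/\beta^2$, gradient errors by $\alpha/\beta$, and values by $\alpha$. This preserves $L/\mu$ and the ratio of any value to $\Delta^2/\mu$. So these particular $\mu$ and $\Delta$ entail no loss of generality.

\subsection{A random rotation}

Given an integer $N\geqslant2$, let $T$ be the smallest power of two with $T\geqslant2(N+1)$. Let $n\geqslant T+72D^2\log(6T^2)$, and draw $U$ uniformly at random. Fix a method and its seed. Let $x^1,\dots,x^{N+1}$ be its first $N+1$ query points. If it stops after at most $N$ calls, fill the rest of this list with $\widehat x$.

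Consider first an auxiliary run. Its $k$-th call is answered with the value and gradient of the function $f_{U,k}$, obtained from $f_U$ by replacing $V(U^\top x)$ with $V(\Pi_kU^\top x)$. In this run $x^k$ depends only on $u_1,\dots,u_{k-1}$. Given these vectors, each $u_i$ with $i\geqslant k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$.

For $u$ uniform on the unit sphere of $\R^d$, $\|v\|\leqslant1$ and $0<s<1$, one has $\Pr(|\langle u,v\rangle|\geqslant s)\leqslant2\exp(-ds^2/2)$ \cite[Lemma 2.2]{ball}. We apply this with $s=1/(6D)$ to at most $T^2/2$ pairs $(k,i)$. With probability at least $5/6$, every $k\leqslant N+1$ satisfies
\begin{equation}\label{good}
\|x^k\|>3D\qquad\text{or}\qquad|\langle u_i,x^k\rangle|<\tfrac12\ \text{ for all }i\geqslant k.
\end{equation}

Assume \eqref{good}. In the first case the cutoff vanishes near $x^k$, and in the second case \eqref{chain} applies near $x^k$. In both cases $f_{U,k}=f_U$ in a neighborhood of $x^k$. By induction, the run with the exact oracle of $f_U$ coincides with the auxiliary run.

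If the method stops after at most $N$ calls, then $\widehat x=x^{N+1}$, where $N+1\leqslant T/2$. It follows that $f_U(\widehat x)-f_U^*\geqslant KT/8$, by \eqref{half} if $\|\widehat x\|\leqslant D$ and by \eqref{far} otherwise. Averaging over the seed, we find one matrix $U$ for which a smaller error within $N$ calls has probability at most $1/6$.

Since $T=O(N)$, $K=O(\log N)$ and $D=1700K^2\sqrt m\,T$, relations \eqref{params} give the following result.

\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Let $\mu,\Delta>0$, $N\geqslant2$, $n\geqslant CN^2\log^6N$ and $x_0\in\R^n$. For every randomized method there is an $L$-smooth function $f:\R^n\to\R$ with PL constant $\mu$, where $L=C\mu N\log^{5/2}N$, such that:
\begin{enumerate}
\item For all $x\in\R^n$,
\[
\|\nabla f(x)-2\mu x\|\leqslant\Delta,\qquad\bigl|f(x)-\mu\|x\|^2\bigr|\leqslant\frac{\Delta^2}{32\mu}.
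\]
\item With the exact oracle $(f,\nabla f)$, the method has probability at most $1/6$ of stopping within $N$ calls at a point with
\[
f(\widehat x)-f^*<\frac{\Delta^2}{C\mu\log^3N}.
\]
\end{enumerate}
\end{theorem}

Let us apply this to a method with exponents $(a,b)$. Take $\mu=\Delta_{\min}=1$, $x_0=0$, $\Delta=r$ and $N=\lceil2C_1r^b\rceil+2$, and let $f$ be given by Theorem~\ref{th:lower}.

By item 1, the objective $q$ with the oracle $(f,\nabla f)$ is a $(2,r)$-problem. So the method stops within $N$ calls with probability at least $2/3$. The objective $f$ with the same oracle is an $(L,1)$-problem. So $f(\widehat x)-f^*\leqslant C_1L^a$ with probability at least $2/3$. The two runs are identical, and both events occur with probability at least $1/3$. Item 2 then forces
\begin{equation}\label{tradeoff}
C_1\bigl(CN\log^{5/2}N\bigr)^a\geqslant\frac{r^2}{C\log^3N}.
\end{equation}
Hence $r^2=O\bigl(r^{ab}(\log r)^{3+5a/2}\bigr)$ as $r\to\infty$, which gives the lower bound on the exponents.

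\begin{corollary}\label{cor:lower}
If a method has exponents $(a,b)$, then $ab\geqslant2$.
\end{corollary}

\begin{remark}
The time bound was used only for $\kappa=2$, and the accuracy bound only for an exact oracle. So the corollary remains true if the time may depend arbitrarily on $\kappa$ and the accuracy arbitrarily on $r$. It is also inessential that $x_0$ minimizes $q$, since any $x_0$ with norm polynomial in $r$ changes $N$ only by a logarithmic factor.
\end{remark}

\begin{remark}
Inequality \eqref{tradeoff} applies to any dimension-free bound $N\geqslant2$ on the stopping time for $q$ that holds with probability $2/3$. A method that insists on accuracy $C_1\Delta^2/\mu$ therefore has $N\geqslant\exp(c\,r^{2/3})$, where $c>0$ depends only on $C_1$.
\end{remark}

\section{Gradient Descent with a Stopping Rule for Unknown $L$ and $\Delta$}\label{sec:upper}

We now attain the curve $ab=2$. The method keeps a point $x$ and an estimate $\ell\in\{\mu,2\mu,4\mu,\dots\}$ of $L$. It tests this estimate by trying to halve the gradient norm, which is a known guess-and-check device (cf.\ \cite{lan}). Whenever $\ell$ doubles, the stopping threshold is multiplied by $2^\tau$. This coupling of the two estimates is taken from \cite[Algorithm 2 and Remark 2]{source}.

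A \emph{round} from $x$ with estimate $\ell$ is defined as follows. Put
\[
G=\|\tg(x)\|,\qquad t=\frac G{4\ell},\qquad S=\frac{16\ell}\mu,\qquad y_0=x,
\]
and for $i=0,\dots,S-1$ compute
\[
\xi_i=\frac{\tg(y_i)}{\|\tg(y_i)\|},\qquad y_{i+1}=y_i-t\xi_i.
\]
The round \emph{succeeds} and returns $y_{i+1}$ as soon as $\|\tg(y_{i+1})\|\leqslant G/2$. If this never happens, it \emph{fails}. A round makes at most $S$ new calls, and its path has length at most $St=4G/\mu$.

\begin{algorithm}[H]
\caption{Gradient Descent with a Growing Stopping Threshold.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\mu>0$, $\Delta_{\min}>0$, $\tau>0$.
\STATE Set $x:=x_0$ and $\ell:=\mu$.
\WHILE{$\|\tg(x)\|>\Delta_{\min}(\ell/\mu)^\tau$}
\STATE Run a round from $x$ with estimate $\ell$.
\STATE If it succeeds, replace $x$ by the returned point. Otherwise set $\ell:=2\ell$.
\ENDWHILE
\RETURN $\widehat x=x$.
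\end{algorithmic}
\end{algorithm}

We first note that
\begin{equation}\label{success}
\ell\geqslant L\ \text{ and }\ G\geqslant16\Delta\quad\Longrightarrow\quad\text{the round succeeds}.
\end{equation}
Otherwise every step has $\langle\nabla f(y_i),\xi_i\rangle\geqslant G/2-\Delta\geqslant7G/16$, and smoothness gives
\[
f(y_i)-f(y_{i+1})\geqslant\frac{7Gt}{16}-\frac{Lt^2}2\geqslant\frac{5Gt}{16}.
\]
The total decrease is then at least $5G^2/(4\mu)$. This contradicts \eqref{gap}, which gives $f(x)-f^*\leqslant(17G/16)^2/(2\mu)$.

The value $G$ never increases from round to round. By \eqref{success}, while $G\geqslant16\Delta$ the estimate is doubled only if $\ell<L$, and so $\ell<2L$. Hence at termination either $G<16\Delta$ or $G\leqslant(2\kappa)^\tau\Delta_{\min}$. Together with \eqref{gap}, this bounds the error.

Let us count the calls, writing $G_0=\|\tg(x_0)\|$. Among the rounds with $G\geqslant16\Delta$, at most $\log_2^+(G_0/\Delta)$ succeed, and each costs at most $32\kappa$. In the failed ones, the ratios $\ell/\mu$ are distinct powers of two below $\kappa$. So they cost at most $32\kappa$ in total.

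A round with $G<16\Delta$ is run only if $\ell/\mu<(G/\Delta_{\min})^{1/\tau}<(16r)^{1/\tau}$. Failures double $\ell$, so the failed rounds of this kind cost at most $32(16r)^{1/\tau}$ in total. Successes at least halve $G$, so the successful ones cost at most $16(16r)^{1/\tau}\sum_{j\geqslant0}2^{-j/\tau}$.

Finally, only successful rounds move $x$, and their total length is at most $\sum_{j\geqslant0}4\cdot2^{-j}G_0/\mu$. We have proved the following theorem.

\begin{theorem}\label{th:upper}
On every $(L,\Delta)$-problem, Algorithm~\ref{alg:main} uses no function values and stops after at most
\[
1+32\kappa\Bigl(1+\log_2^+\frac{G_0}\Delta\Bigr)+\frac{48\,(16r)^{1/\tau}}{1-2^{-1/\tau}}
\]
calls. Its output satisfies
\[
f(\widehat x)-f^*\leqslant\frac{\bigl(\Delta+\max\{16\Delta,(2\kappa)^\tau\Delta_{\min}\}\bigr)^2}{2\mu},\qquad\|\widehat x-x_0\|\leqslant\frac{8G_0}\mu.
\]
\end{theorem}

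Since $G_0\leqslant\|\nabla f(x_0)\|+\Delta$, Algorithm~\ref{alg:main} has exponents $(2\tau,1/\tau)$. Taking $\tau=a/2$ and using Corollary~\ref{cor:lower}, we obtain the full set of exponents.

\begin{corollary}\label{cor:main}
For $a,b\geqslant0$, a method with exponents $(a,b)$ exists if and only if $ab\geqslant2$.
\end{corollary}

\begin{remark}
The trade-off is caused by the need to stop. If the threshold in Algorithm~\ref{alg:main} is set to zero, the same count shows that $x$ has accuracy $145\Delta^2/\mu$ after $1+32\kappa(1+\log_2^+(G_0/\Delta))$ calls and keeps it. A method that knows $\Delta$ can stop as soon as $G<16\Delta$. A method that knows $L$ can fix $\ell\in[L,2L)$ and stop at the first failure or when $G\leqslant\Delta_{\min}$. By \eqref{success}, it reaches the same accuracy in $O(\kappa(1+\log_2^+(G_0/\Delta_{\min})))$ calls.
\end{remark}

\section{Gradient Descent with Known Inexactness of the Function Values}\label{sec:delta}

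In this section $L$ and $\Delta$ remain unknown, but the method is given a number $\delta>0$ with $|\tf-f|\leqslant\delta$. This replaces the second condition in \eqref{oracle}. After a failed round, the method locates one poor step and repeats it with a shorter length. This shows whether the step-size or the noise caused the failure.

\begin{algorithm}[H]
\caption{Gradient Descent with a Check of Failed Rounds.}\label{alg:delta}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\mu>0$, $\Delta_{\min}>0$, $\delta>0$.
\STATE Set $x:=x_0$ and $\ell:=\mu$.
\STATE If $G=\|\tg(x)\|\leqslant\Delta_{\min}$, return $x$.
\STATE Run a round from $x$ with estimate $\ell$. If it succeeds, replace $x$ by the returned point and go to Step 2.
\STATE Set $s:=64\delta/G$. If $t<s$, return $x$.
\STATE If $\tf(y_0)-\tf(y_S)>\frac3{16}GtS$, return $x$.
\STATE Find by bisection an index $i<S$ with $\tf(y_i)-\tf(y_{i+1})\leqslant\frac3{16}Gt$.
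\STATE If $\tf(y_i)-\tf(y_i-s\xi_i)<\frac38Gs$, return $x$.
\STATE Set $\ell:=2\ell$ and go to Step 2.
\end{algorithmic}
\end{algorithm}

Step 6 keeps a range of indices on which $\tf$ decreases by at most $3Gt/16$ per step on average. One half of such a range has the same property, so $\log_2S$ values suffice. In Steps 5--8 we have $s\leqslant t$ and $2\delta=Gs/32$. The function $\varphi(u)=f(y_i)-f(y_i-u\xi_i)$ satisfies
\begin{equation}\label{phi}
\Bigl|\frac{\varphi(u)}u-\varphi'(0)\Bigr|\leqslant\frac{Lu}2\quad(u>0),\qquad\varphi'(0)\geqslant\frac G2-\Delta.
\end{equation}

If Step 8 is reached, then $\varphi(s)/s\geqslant11G/32$ and $\varphi(t)/t\leqslant7G/32$. By \eqref{phi}, $G/8\leqslant Lt=LG/(4\ell)$, that is, $\ell\leqslant2L$. Therefore $\ell\leqslant4L$ throughout the run, whatever the noise level.

Next we bound $G$ at each exit.
\begin{itemize}
\item At Step 2, $G\leqslant\Delta_{\min}\leqslant\Delta$.
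\item At Step 4, $G^2<256\ell\delta\leqslant1024L\delta$.
\item At Step 5, $f(x)-f^*\geqslant\frac{3G^2}{4\mu}-2\delta$, and $2\delta\leqslant\frac{Gt}{32}\leqslant\frac{G^2}{128\mu}$. By \eqref{gap}, $G<16\Delta$.
\item At Step 7, $\varphi(s)/s<13G/32$, so \eqref{phi} gives $3G/32<\Delta+32L\delta/G$. Hence $G<16\Delta$ or $G^2<1024L\delta$.
\end{itemize}

At most $1+\log_2^+(G_0/\Delta_{\min})$ rounds succeed, and each costs at most $64\kappa$ gradients. The failed rounds have distinct ratios $\ell/\mu\leqslant4\kappa$. So there are at most $3+\log_2\kappa$ of them, and they cost at most $128\kappa$ gradients in total. Each is followed by at most $3+\log_2S\leqslant9+\log_2\kappa$ evaluations of $\tf$. The distance is estimated as in Sect.~\ref{sec:upper}. This gives our last theorem.

\begin{theorem}\label{th:delta}
Let $f$ be $L$-smooth with PL constant $\mu\leqslant L$. Let the gradient error be at most $\Delta$, where $\Delta\geqslant\Delta_{\min}$, and let the value error be at most $\delta$. Then Algorithm~\ref{alg:delta} stops after at most
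\[
1+64\kappa\Bigl(3+\log_2^+\frac{G_0}{\Delta_{\min}}\Bigr)
\]
gradient evaluations and $(9+\log_2\kappa)^2$ function evaluations. Its output satisfies
\[
f(\widehat x)-f^*\leqslant\frac{\bigl(\Delta+\max\{16\Delta,32\sqrt{L\delta}\}\bigr)^2}{2\mu},\qquad\|\widehat x-x_0\|\leqslant\frac{8G_0}\mu.
\]
In particular, $f(\widehat x)-f^*\leqslant145\Delta^2/\mu$ if $16L\delta\leqslant\Delta^2$.
\end{theorem}

\begin{remark}\label{rem:exact}
Suppose that the values are known to be exact. Then every $\delta>0$ is admissible, and the proof allows a new $\delta$ after each failed round. Fix $a>0$ and take $\delta=\frac{G^2}\mu(\Delta_{\min}/G)^{2/a}$. The inequality $G^2<1024L\delta$ becomes $G^2<(1024\kappa)^a\Delta_{\min}^2$. So the accuracy is $O((\Delta^2+\kappa^a\Delta_{\min}^2)/\mu)$, and the bounds on the number of calls do not change. With exact values and known $\mu$, both exponents can thus be made arbitrarily small.
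\end{remark}

\section*{Conclusion}

We studied methods for smooth PL problems that know $\mu$ and a lower estimate of the noise level and must stop by themselves. When $L$, $\Delta$ and the value error $\delta\leqslant\Delta^2/(16L)$ are all unknown, dimension-free losses $(L/\mu)^a$ in accuracy and $(\Delta/\Delta_{\min})^b$ in time are possible exactly for $ab\geqslant2$. Knowing any one of these three constants reduces the loss to at most a logarithmic term in the time. Our lower bound needs a high dimension and leaves polylogarithmic factors undetermined. We have not settled these factors or the trade-off in a fixed dimension.

\end{document}
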